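\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dive}{div}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\uopt}{\bar u}
\newcommand{\yopt}{\bar y}
\newcommand{\popt}{\bar p}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\cH}{\mathcal H}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assu}[theo]{Assumption}

\title{Tikhonov regularization of control-constrained Poisson problems:
sharp local rates without a source condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small\textbf{Abstract:}
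We estimate the Tikhonov regularization error for distributed control of the
Poisson equation with pointwise bounds, on bounded convex or smooth domains of
dimension at most three. The established rates combine a measure condition with
exponent $\kappa$ on a set $A$ and a source condition on its complement. We drop
the source condition and prove that the control converges in $L^1(A)$ with order
$2\kappa/(2+\min(\kappa,1))$. If $\kappa\le 1/3$, the orders known under a global
measure condition hold for control and state at positive distance from the
complement of $A$. The proofs rest on a weighted inequality for the bilaplacian,
which also yields uniform convergence of the adjoint state with order $2/3$ for
arbitrary data. Examples on the unit cube show that the order in $L^1(A)$ is
optimal: for fixed data if $\kappa\ge1$, and in the worst case over the data if
$\kappa<1$.}

\medskip
\noindent{\small\textbf{Keywords:} Tikhonov regularization, control constraints,
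measure condition, local error estimates, bilaplacian.}

\section{Introduction}

The subject of this article is the problem
\begin{equation}\label{P0}\tag{$\mathbb P_0$}
 \min_{u\in\Uad}\ \frac12\norm{Tu-z}^2 .
\end{equation}
Here $\Omega\subset\mathbb R^d$, $1\le d\le3$, is a bounded domain which is
convex or has a $C^\infty$ boundary, $\norm\cdot$ and $(\cdot,\cdot)$ are the
norm and scalar product of $L^2(\Omega)$, and $z\in L^2(\Omega)$. The state
$y=Tu\in H_0^1(\Omega)$ is the weak solution of $-\Delta y=u$. Controls are
taken from
\[
 \Uad:=\{u\in L^2(\Omega)\mid a\le u\le b\text{ a.e.}\},
\]
where $a\le b$ are measurable and $\abs a,\abs b\le M$ for some $M>0$.
For $\alpha>0$, the \emph{regularized problem} reads
\begin{equation}\label{Pa}\tag{$\mathbb P_\alpha$}
 \min_{u\in\Uad}\ \frac12\norm{Tu-z}^2+\frac\alpha2\norm u^2 .
\end{equation}
For $\alpha\ge0$ we write $\uopt_\alpha$ for the optimal control,
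$\yopt_\alpha:=T\uopt_\alpha$ for its state, and
$\popt_\alpha:=T(\yopt_\alpha-z)$ for its adjoint state.

Convergence rates for $\alpha\to0$ are usually derived from a \emph{measure
condition}, which bounds the measure of $\{\abs{\popt_0}\le\epsilon\}$ by
$C\epsilon^\kappa$, see \cite{WW11a,DH12}. In \cite{WW11b} this condition is
imposed only on a set $A$, and the \emph{source condition}
$\uopt_0=P_{[a,b]}(Tw)$ with some $w\in L^2(\Omega)$ is imposed on
$A^c:=\Omega\setminus A$. Here $P_{[a,b]}$ is the pointwise projection. Under
these two hypotheses, the main theorem of von Daniels \cite[Theorem~11]{Dan18},
which treats general linear operators, gives in our setting
\begin{equation}\label{E:known}
 \norm{\uopt_\alpha-\uopt_0}_{L^1(A)}\le C\alpha^\kappa,\qquad
 \norm{\yopt_\alpha-\yopt_0}\le C\alpha^{(1+\min(\kappa,1))/2}.
\end{equation}
Semilinear equations are covered in \cite{PW18}, and converse results are found
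in \cite{WW13,Dan18,PW18}.

Together the two hypotheses constrain the solution on all of $\Omega$. A single
singular arc on which the source condition fails therefore invalidates the
argument even far away from that arc. Without a source condition, the methods
of these papers give
\begin{equation}\label{E:base}
\begin{gathered}
 \norm{\yopt_\alpha-\yopt_0}+\norm{\popt_\alpha-\popt_0}_{L^\infty(\Omega)}
   =o(\alpha^{1/2}),\\
 \norm{\uopt_\alpha-\uopt_0}_{L^1(A)}=o(\alpha^{\kappa/(1+\min(\kappa,1))}),
\end{gathered}
\end{equation}
see \cite[Lemma~9, Theorem~11.1]{Dan18} and \cite[Theorem~3.3]{PW18}. We know of
no better published bounds in this situation. Our aim is to find the optimal
rate on $A$ when \emph{nothing} is assumed on $A^c$. Unlike \cite{Dan18}, we
treat only the Poisson operator.

The \textbf{next section} extracts a pointwise sign condition from the
optimality system. It is the only property of the errors that the later
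estimates need, apart from the differential equation.

In the \textbf{third section} we prove that $\Delta^2$ is positive with respect
to a weight which depends on the function being tested.

The \textbf{fourth section} contains the main result, Theorem~\ref{T:main}. The
exponent of the control in \eqref{E:base} is raised to
$2\kappa/(2+\min(\kappa,1))$ for every $\kappa>0$, and that of the adjoint state
to $2/3$. At positive distance from $A^c$ the state converges faster as well,
and for $\kappa\le1/3$ both rates in \eqref{E:known} hold there.
Table~\ref{tab} compares the exponents.

The \textbf{last section} shows, by bang-bang examples on the unit cube, that
the new exponent on $A$ is optimal. For $\kappa<1$ this is meant uniformly over
the data. In particular, the first estimate in \eqref{E:known} fails if the
source condition is simply omitted.

\section{First results}

The operator $T$ is selfadjoint and injective. We norm $H^{-1}(\Omega)$ by
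$\norm{f}_{H^{-1}}=\norm{\nabla Tf}$, and put $f_\pm:=\max(\pm f,0)$. The letters
$c$ and $C$ denote positive constants that may change from line to line.

\begin{lemm}[{\cite[Lemmas~3--5]{Dan18}}]\label{L:opt}
For every $\alpha\ge0$ the optimal control exists and is unique. It is the only
element of $\Uad$ which, together with its adjoint state, satisfies for almost
all $x$
\[
 \big(\alpha\uopt_\alpha(x)+\popt_\alpha(x)\big)\big(r-\uopt_\alpha(x)\big)\ge0
 \qquad\forall\ r\in[a(x),b(x)].
\]
For $\alpha>0$ this is equivalent to
$\uopt_\alpha=P_{[a,b]}(-\popt_\alpha/\alpha)$.
\end{lemm}

The errors $v=\uopt_\alpha-\uopt_0$ and $e=\popt_\alpha-\popt_0$ are linked by
$e=T^2v$. Thus $\Delta^2e=v$, both $e$ and $\Delta e$ vanish on
$\partial\Omega$, and $\yopt_\alpha-\yopt_0=-\Delta e$. They also fall under the
following lemma.

\begin{lemm}\label{L:sign}
Let $\alpha>0$, $e\in L^2(\Omega)$ and
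$v=P_{[a,b]}(-(\popt_0+e)/\alpha)-\uopt_0$. Then, almost everywhere,
\begin{equation}\label{E:pw}
 ev+\abs{\popt_0}\abs v\le M\alpha\abs v .
\end{equation}
In particular, $\abs{\popt_0}\le\abs e+M\alpha$ where $v\ne0$, and
\begin{equation}\label{E:sign}
 \abs v\le2M,\qquad ev\le0\ \text{ where }\abs e>M\alpha .
\end{equation}
\end{lemm}
\begin{proof}
The projection $u=\uopt_0+v$ satisfies $(\alpha u+\popt_0+e)v\le0$.
Lemma~\ref{L:opt} for the limit problem gives $\popt_0v\ge0$, and $\abs u\le M$.
This proves \eqref{E:pw}, and the other claims follow from it.
\end{proof}

Integrating \eqref{E:pw} gives
$\norm{\yopt_\alpha-\yopt_0}^2+\int_\Omega\abs{\popt_0}\abs v\le C\alpha$, which
is the origin of the exponents in \eqref{E:base}. To do better, we multiply by a
weight before integrating.

\section{A weighted inequality for the bilaplacian}

In this section $\partial\Omega$ is smooth. We denote by $n$ the outer normal
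and by $\cH$ the sum of the principal curvatures, with $\cH\ge0$ for convex
domains and $\cH=0$ for $d=1$.

The weight is modelled on Miranda's function $P=\abs{\nabla e}^2-e\Delta e$,
see \cite{Mir48}, which satisfies
$\Delta P=2\abs{D^2e}^2-(\Delta e)^2-e\Delta^2e$. The quadratic form
$2\abs{D^2e}^2-(\Delta e)^2$ is nonnegative only for $d\le2$. To reach $d=3$ we
replace $P_+$ by a function with a slowly decaying tail. We then add a
divergence that makes the integrand pointwise nonnegative, in the spirit of the
systematic integration by parts of \cite{JM06}. Positivity of $\Delta^2$ in
$\mathbb R^3$ with weights independent of $e$, such as $\abs x^{-1}$, is used in
\cite{MM09}.

For $e\in W^{4,6}(\Omega)\subset C^3(\bar\Omega)$ let
\[
 \ell:=\Delta e,\quad s:=\abs{\nabla e}^2,\quad m:=e\ell,\quad
 R:=\frac{27s-20m+\sqrt{(27s-20m)^2+640s^2}}{64}.
\]
The function $R$ is Lipschitz continuous and nonnegative. It is positive where
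$s>0$, and
\begin{equation}\label{E:R}
 20\,mR=(s-R)(5s+32R).
\end{equation}
From this, and from $s=0\le m$ where $R=0$, we read off
\begin{equation}\label{E:Rprop}
 \abs{s-R}\le\abs m,\qquad m_-\le\tfrac85R,\qquad m<0\ \Rightarrow\ s<R .
\end{equation}
The quantity to be estimated is
\[
 X(e):=\Big(\int_{\{s<3R\}}R^2\abs{D^2e}^2+R\abs{\nabla R}^2\Big)^{1/2},
\]
where $\abs{D^2e}$ is the Frobenius norm.

\begin{lemm}\label{L:key}
There is an absolute constant $c_0>0$ with the following property. If
$K\in\mathbb R$, $e\in W^{4,6}(\Omega)$ and
\begin{equation}\label{E:bc}
 e=0,\qquad\Delta e+K\partial_ne=0\qquad\text{on }\partial\Omega,
\end{equation}
then
\[
 c_0X(e)^2+\int_{\partial\Omega}\big(K+\tfrac{57}{40}\cH\big)\abs{\nabla e}^6
 \le\int_\Omega R^2\,e\,\Delta^2e .
\]
\end{lemm}
\begin{proof}
\emph{Step 1: A divergence.} Put $F:=\frac12sR+\frac{37}{40}R^2$,
$G:=\frac38sR+\frac58R^2$, and
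\[
 \Phi:=-R^2e\nabla\ell+F\,(D^2e\nabla e-\ell\nabla e)+G\,\ell\nabla e,
 \qquad Q:=R^2e\Delta\ell+\dive\Phi .
\]
The field $\Phi$ belongs to $W^{1,6}(\Omega)^d$. On $\partial\Omega$ we have
$m=0$, hence $R=s$, and $\ell=D^2e\,n\cdot n+\cH\partial_ne$. Therefore
\[
 \Phi\cdot n=-(F\cH+GK)\,s=-\big(K+\tfrac{57}{40}\cH\big)s^3 .
\]
By the divergence theorem, it suffices to show that almost everywhere
\begin{equation}\label{E:Q}
 Q\ge c_0\,\chi_{\{s<3R\}}\big(R^2\abs{D^2e}^2+R\abs{\nabla R}^2\big).
\end{equation}
Almost everywhere on $\{s=0\}$ we have $D^2e=0$, hence $R=0$ and $\Phi=0$, hence
$\dive\Phi=0$. So we may restrict ourselves to the open set $\{s>0\}$.

\emph{Step 2: A quadratic form.} Since
$\dive(D^2e\nabla e-\ell\nabla e)=\abs{D^2e}^2-\ell^2$,
\begin{equation}\label{E:Qexp}
\begin{aligned}
 Q={}&(G-R^2)\nabla e\cdot\nabla\ell-2R\,\nabla R\cdot e\nabla\ell
     +F(\abs{D^2e}^2-\ell^2)\\
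    &+\nabla F\cdot(D^2e\nabla e-\ell\nabla e)+G\ell^2
     +\ell\,\nabla G\cdot\nabla e .
\end{aligned}
\end{equation}
We introduce
\[
 t:=\frac sR,\quad \omega:=5t+32,\quad \nu:=\frac{\nabla e}{\sqrt s},\quad
 \bg:=\frac{2\sqrt s}{R}\nabla R,\quad \bh:=D^2e\,\nu,
\]
and split $\bg=\xi\nu+\bg'$ and $\bh=\eta\nu+\bh'$ with $\bg',\bh'\perp\nu$.
By \eqref{E:R} we have $m=\frac{s^2}{4R}+\frac{27}{20}s-\frac85R$. Differentiating
this relation and the definitions of $F$ and $G$, with
$\nabla s=2\sqrt s\,\bh$, we obtain
\begin{gather*}
 e\nabla\ell=\sqrt s\,\Big[\big(t+\tfrac{27}{10}\big)\bh
      -\frac{5t^2+32}{40t}\,\bg-\ell\nu\Big],\\
 \sqrt s\,\nabla F=R^2\Big[t\bh+\frac{10t+37}{40}\,\bg\Big],\qquad
 \sqrt s\,\nabla G=R^2\Big[\frac{3t}4\bh+\frac{3t+10}{16}\,\bg\Big].
\end{gather*}
Moreover, \eqref{E:R} gives $G-R^2=\frac{15R}{2\omega}\,e\ell$, so the first term
of \eqref{E:Qexp} also contains $\nabla\ell$ only through $e\nabla\ell$. With
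\[
 P_1:=656+60t-50t^2,\quad P_2:=150t^2-335t-1184,\quad P_3:=50t^2-215t+416,
\]
substitution in \eqref{E:Qexp} yields
\begin{align*}
 \frac{80\,Q}{R^2}={}&\frac{10t^2+64}{t}\abs\bg^2-2(30t+71)\,\bg\cdot\bh
   +80t\abs\bh^2+(40t+74)\abs{D^2e}^2\\
 &+\frac{2P_1}{\omega}\,\xi\ell+\frac{500t^2+980t}{\omega}\,\eta\ell
   -\Big(10t+24+\frac{600t}\omega\Big)\ell^2 .
\end{align*}
The block of $D^2e$ belonging to $\nu^\perp$ has trace $\ell-\eta$ and, as
$d\le3$, size at most two. Hence
\[
 \abs{D^2e}^2=\eta^2+2\abs{\bh'}^2+\tfrac12(\ell-\eta)^2+\delta
 \quad\text{with }\delta\ge0 .
\]
We arrive at
\begin{equation}\label{E:form}
\begin{aligned}
 \frac{80\,Q}{R^2}={}&(\xi,\eta,\ell)\,B\,(\xi,\eta,\ell)^\top+(40t+74)\delta\\
 &+B_{11}\abs{\bg'}^2+2B_{12}\,\bg'\cdot\bh'+(160t+148)\abs{\bh'}^2,
\end{aligned}
\end{equation}
where
\[
 B:=\begin{pmatrix}
  (10t^2+64)/t&-(30t+71)&P_1/\omega\\
  -(30t+71)&140t+111&P_2/\omega\\
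  P_1/\omega&P_2/\omega&P_3/\omega
 \end{pmatrix}.
\]

\emph{Step 3: Positivity.} Let $\tilde B$ arise from $B$ by multiplying the first
row and the first column by $\sqrt t$. Then $\tilde B$ is continuous on
$[0,\infty)$. Its leading principal minors are $d_1=10t^2+64$,
\begin{align*}
 d_2&=500t^3-3150t^2+3919t+7104\\
    &=\tfrac{25}2(10t+7)(2t-7)^2+244t+\tfrac{5633}2,
\end{align*}
and $d_3$, where
\begin{align*}
 \omega^2d_3={}&\omega P_3d_2-d_1P_2^2-t(140t+111)P_1^2-2t(30t+71)P_1P_2\\
 ={}&562500t^5-4644750t^4+17892875t^3\\
    &-36571680t^2+29825280t+4849664\\
 ={}&t(5t-12)^2\big(22500t^2-77790t+212723\big)\\
    &+\big(156840t^2-806832t+4849664\big).
\end{align*}
The two quadratics in parentheses have negative discriminants. So $\tilde B$ is
positive definite for every $t\ge0$, and uniformly so on $[0,3]$.

Because $160t+148\ge B_{22}$, the second line of \eqref{E:form} is bounded below
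by means of the leading $2\times2$ block of $B$. It follows that $Q\ge0$ for all
$t>0$, and that for $t<3$
\[
 Q\ge cR^2\big(\abs\bg^2/t+\abs\bh^2+\ell^2+\delta\big)
   \ge cR^2\big(\abs\bg^2/t+\abs{D^2e}^2\big).
\]
Since $R^2\abs\bg^2/t=4R\abs{\nabla R}^2$, this is \eqref{E:Q}.
\end{proof}

We now combine the inequality with the sign condition. The Lipschitz function
$W:=(3R-s)_+$ satisfies
\begin{equation}\label{E:W}
 \abs{\dive(W\nabla e)}+\abs{\nabla W^{3/2}}
 \le C\chi_{\{s<3R\}}\big(R\abs{D^2e}+R^{1/2}\abs{\nabla R}\big),
\end{equation}
and the right-hand side has $L^2$ norm at most $CX(e)$.

\begin{lemm}\label{L:force}
Let $e\in W^{4,6}(\Omega)$ satisfy \eqref{E:bc} with $K\ge0$, and let
\eqref{E:sign} hold for $v=\Delta^2e$. Then
\[
 \frac{c_0}2X(e)^2+\int_{\partial\Omega}\big(K+\tfrac{57}{40}\cH\big)
 \abs{\nabla e}^6\le C\alpha^4,
\]
where $C$ depends only on $M$ and an upper bound for $\diam\Omega$.
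\end{lemm}
\begin{proof}
Write $\lambda:=M\alpha$ and $X:=X(e)$. By \eqref{E:sign},
\begin{equation}\label{E:f1}
 \int_\Omega R^2ev\le2M\lambda\int_{\{\abs e\le\lambda\}}R^2,\qquad
 \norm\ell^2\le\int_\Omega ev\le C\lambda ,
\end{equation}
where the second estimate uses
$\int_\Omega ev=\norm\ell^2+K\int_{\partial\Omega}(\partial_ne)^2$.

If $s\le2R$, then $R\le W$ and $R\le s+\abs m$ by \eqref{E:Rprop}. If $s>2R$,
then $R<s-R\le\abs m$. Thus
\[
 R^2\le Ws+\lambda\chi_{\{s<3R\}}R\abs\ell+\lambda^2\ell^2
 \qquad\text{on }\{\abs e\le\lambda\}.
\]
The truncation $\theta:=P_{[-\lambda,\lambda]}(e)$ vanishes on $\partial\Omega$,
so \eqref{E:W} gives
\[
 \int_{\{\abs e\le\lambda\}}Ws=\int_\Omega\nabla\theta\cdot W\nabla e
 =-\int_\Omega\theta\dive(W\nabla e)\le C\lambda X .
\]
Consequently $\int_{\{\abs e\le\lambda\}}R^2\le C\lambda X+C\lambda^3$. By
\eqref{E:f1} and Young's inequality,
\[
 \int_\Omega R^2ev\le C\lambda^2X+C\lambda^4\le\frac{c_0}2X^2+C\lambda^4 .
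\]
Now apply Lemma~\ref{L:key}.
\end{proof}

For the adjoint error we have $K=0$, and the boundary term has the wrong sign
where $\cH<0$. We control it by comparison with a problem in which $K$ is large.

\begin{lemm}\label{L:X}
For $e=\popt_\alpha-\popt_0$ we have $X(e)\le C\alpha^2$ with $C=C(\Omega,M)$. If
$\Omega$ is convex, $C$ depends only on $M$ and an upper bound for
$\diam\Omega$.
\end{lemm}
\begin{proof}
Since $v=\uopt_\alpha-\uopt_0$ is bounded, $e=T^2v\in W^{4,6}(\Omega)$. If
$\cH\ge0$, Lemmas~\ref{L:sign} and \ref{L:force} with $K=0$ prove the claim.

In general let $K:=1+\frac{57}{40}\max\abs\cH$ and
$V:=H^2(\Omega)\cap H_0^1(\Omega)$, normed by $\norm{\Delta\cdot}$. Define
$\mathcal Gf\in V$ by
\[
 (\Delta\mathcal Gf,\Delta w)
 +K\int_{\partial\Omega}\partial_n\mathcal Gf\,\partial_nw=(f,w)
 \qquad\forall\ w\in V .
\]
The operator $\mathcal G$ is bounded, selfadjoint and nonnegative on
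$L^2(\Omega)$. Let $\tilde u$ minimize
\[
 (\popt_0,u)+\tfrac12\big(\mathcal G(u-\uopt_0),u-\uopt_0\big)
 +\tfrac\alpha2\norm u^2
\]
over $\Uad$, and put $\tilde v:=\tilde u-\uopt_0$ and
$\tilde e:=\mathcal G\tilde v$. Then
$\tilde u=P_{[a,b]}(-(\popt_0+\tilde e)/\alpha)$, so Lemma~\ref{L:sign} applies
to $\tilde e$ and $\tilde v$.

Let $\varphi\in H^1(\Omega)$ solve $\Delta\varphi=\tilde v$ with boundary values
$-K\partial_n\tilde e$. Green's formula gives
$(\varphi,\Delta w)=(\Delta\tilde e,\Delta w)$ for all $w\in V$, hence
$\Delta\tilde e=\varphi$. Elliptic regularity for these two Dirichlet problems
places $\tilde e$ successively in $H^3$, $H^4$ and $W^{4,6}$. Thus
Lemma~\ref{L:force} is applicable and yields
$\norm{\partial_n\tilde e}_{L^6(\partial\Omega)}\le C\alpha^{2/3}$.

Set $w:=e-\tilde e$. The projection is monotone, so $(v-\tilde v)w\le0$ almost
everywhere. Subtracting the weak equations for $e$ and $\tilde e$, we find
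\[
 \norm{\Delta w}^2=(v-\tilde v,w)
  +K\int_{\partial\Omega}\partial_n\tilde e\,\partial_nw
 \le C\alpha^{2/3}\norm{\Delta w}.
\]
By the trace theorem,
$\norm{\partial_ne}_{L^2(\partial\Omega)}\le C\alpha^{2/3}$.

For every $\epsilon>0$ there is a constant $C_\epsilon$ such that
\[
 \int_{\partial\Omega}Z^2\le\epsilon\norm{\nabla Z}^2
  +C_\epsilon\Big(\int_{\partial\Omega}\abs Z^{2/3}\Big)^3
 \qquad\forall\ Z\in H^1(\Omega).
\]
Otherwise there would be a bounded sequence in $H^1(\Omega)$ whose traces have
unit $L^2$ norm and tend to zero in measure, contradicting the compactness of
the trace operator. We take $Z=W^{3/2}$, formed with $e$. On $\partial\Omega$ we
have $W=2(\partial_ne)^2$, so \eqref{E:W} gives
\[
 \int_{\partial\Omega}\abs{\nabla e}^6\le C\epsilon X(e)^2+C_\epsilon\alpha^4 .
\]
We insert this in Lemma~\ref{L:force} with $K=0$ and choose $\epsilon$ small.
\end{proof}

\section{Refined convergence rates without a source condition}

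The only structural hypothesis that we use is the second half of
\cite[Assumption~7]{Dan18}.

\begin{assu}[Measure condition on $A$]\label{A:meas}
The set $A\subset\Omega$ is measurable, and there are $\kappa>0$ and $C_A>0$
such that
\[
 \meas\{x\in A\mid\abs{\popt_0(x)}\le\epsilon\}\le C_A\epsilon^\kappa
 \qquad\forall\ \epsilon>0 .
\]
\end{assu}

One more lemma converts the bound for $X(e)$ into bounds for the errors.

\begin{lemm}\label{L:conv}
Let $\partial\Omega$ be smooth, $e=\popt_\alpha-\popt_0$ and
$v=\uopt_\alpha-\uopt_0$. Then
\[
 \norm e_{L^\infty(\Omega)}^3+\norm{\nabla e}^3+\int_\Omega e^2\abs v
 \le C\big(X(e)+\alpha^2\big),
\]
where $C$ depends only on $M$ and an upper bound for $\diam\Omega$.
\end{lemm}
\begin{proof}
Write $X:=X(e)$. By \eqref{E:Rprop} and the Cauchy--Schwarz inequality,
\begin{equation}\label{E:neg}
 \int_{\{m<0\}}R\abs\ell\le CX,\qquad
 \norm{m_-}^2\le\frac85\int_{\{m<0\}}R\abs e\abs\ell
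 \le C\norm e_{L^\infty}X .
\end{equation}
We have $-\Delta(e^2)=-2s-2m\le2m_-$, hence $e^2\le2Tm_-$. The Green function of
$\Omega$ is dominated by that of a ball containing $\Omega$. As $d\le3$, it
follows that $\norm e_{L^\infty}^2\le C\norm{m_-}$. Together with \eqref{E:neg}
this gives $\norm e_{L^\infty}^3\le CX$, and then
\[
 \norm{\nabla e}^2=-\int_\Omega m\le C\norm{m_-}\le CX^{2/3}.
\]
Next we test $\Delta^2e=v$ with $e\abs e\in H^2(\Omega)\cap H^1_0(\Omega)$.
Since $s<R$ where $m<0$,
\[
 \int_\Omega v\,e\abs e=2\int_\Omega\big(\abs e\ell^2+\sign(e)\,s\ell\big)
 \ge-2\int_{\{m<0\}}R\abs\ell\ge-CX .
\]
By \eqref{E:sign} we have $e^2\abs v\le-v\,e\abs e+4M^3\alpha^2$ almost
everywhere. Integration completes the proof.
\end{proof}

\begin{theo}\label{T:main}
Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain which is convex or
has a $C^\infty$ boundary. Let $z\in L^2(\Omega)$, $-M\le a\le b\le M$, and
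$0<\alpha\le1$.
\begin{enumerate}
\item Without further assumptions, and with $C=C(\Omega,M)$,
\begin{align}
 \norm{\popt_\alpha-\popt_0}_{L^\infty(\Omega)}
  +\norm{\yopt_\alpha-\yopt_0}_{H^{-1}}&\le C\alpha^{2/3},\label{E:m1}\\
 \int_\Omega\popt_0^{\,2}\,\abs{\uopt_\alpha-\uopt_0}&\le C\alpha^2 .\label{E:m2}
\end{align}
Moreover, $\uopt_\alpha=\uopt_0$ almost everywhere on
$\{\abs{\popt_0}>C\alpha^{2/3}\}$.
\item If Assumption~\ref{A:meas} holds, then, with $C=C(\Omega,M,\kappa,C_A)$,
\begin{equation}\label{E:m3}
 \norm{\uopt_\alpha-\uopt_0}_{L^1(A)}+\norm{\uopt_\alpha-\uopt_0}_{L^2(A)}^2
 \le C\alpha^{2\kappa/(2+\min(\kappa,1))}.
\end{equation}
\item If Assumption~\ref{A:meas} holds and the measurable set $A'\subset A$ has
positive distance from $\Omega\setminus A$, then
\begin{align}
 \norm{\yopt_\alpha-\yopt_0}_{L^2(A')}
   &\le C\alpha^{\min((1+\kappa)/2,\,2/3)},\label{E:m4}\\
 \norm{\uopt_\alpha-\uopt_0}_{L^1(A')}
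   &\le C\alpha^{\min(\kappa,\,4\kappa/(3+3\kappa))},\label{E:m5}
\end{align}
where $C$ depends in addition on that distance.
\end{enumerate}
\end{theo}
\begin{proof}
Let $e=\popt_\alpha-\popt_0$, $v=\uopt_\alpha-\uopt_0$ and
$y=\yopt_\alpha-\yopt_0$.

1. Suppose first that $\partial\Omega$ is smooth. Since
$\norm y_{H^{-1}}=\norm{\nabla e}$, Lemmas~\ref{L:X} and \ref{L:conv} give
\eqref{E:m1} and $\int_\Omega e^2\abs v\le C\alpha^2$. The estimate \eqref{E:m2}
follows because $\abs{\popt_0}\le\abs e+M\alpha$ where $v\neq0$.

Now let $\Omega$ be convex, and exhaust it by an increasing sequence of smooth
convex domains $\Omega_j$. Let $T_j$ be the solution operator on $\Omega_j$,
with solutions extended by zero. Then $T_j=\Pi_jT$, where $\Pi_j$ is the
orthogonal projection of $H_0^1(\Omega)$ onto $H_0^1(\Omega_j)$. As
$\Pi_j\to\mathrm{Id}$ strongly and $T:L^2(\Omega)\to H_0^1(\Omega)$ is compact,
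$T_j\to T$ in the corresponding operator norm.

For $\alpha'\in\{0,\alpha\}$ let $u_{\alpha',j}$ be a solution of
$(\mathbb P_{\alpha'})$ with $T_j$ in place of $T$. Its restriction to $\Omega_j$
solves the problem posed on $\Omega_j$. The cost functionals converge uniformly
on $\Uad$, and the limit problems have unique solutions. Hence
$u_{\alpha',j}\rightharpoonup\uopt_{\alpha'}$ in $L^2(\Omega)$, and
\[
 p_{\alpha',j}:=T_j(T_ju_{\alpha',j}-z)\to\popt_{\alpha'}
 \quad\text{in }H_0^1(\Omega).
\]
By Lemmas~\ref{L:X} and \ref{L:conv}, the constants in \eqref{E:m1} and
\eqref{E:m2} for $\Omega_j$ do not depend on $j$. So \eqref{E:m1} passes to the
limit. The same is true for \eqref{E:m2}, because $p_{0,j}^2\to\popt_0^{\,2}$ in
$L^1(\Omega)$, the controls are uniformly bounded, and
$f\mapsto\int_\Omega\popt_0^{\,2}\abs f$ is weakly lower semicontinuous on
$L^2(\Omega)$.

For both kinds of domain, the last assertion follows from \eqref{E:m1} and
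Lemma~\ref{L:sign}.

2. Since $\abs v\le2M$, only the $L^1$ norm has to be estimated. If
$\kappa\ge1$, we use that $v$ vanishes outside
$\{\abs{\popt_0}\le C\alpha^{2/3}\}$ and obtain
$\norm v_{L^1(A)}\le C\alpha^{2\kappa/3}$. If $\kappa<1$, we split $A$ at the
level $\abs{\popt_0}=\epsilon$, as in \cite[Lemma~8]{Dan18}. By \eqref{E:m2},
\[
 \norm v_{L^1(A)}\le2MC_A\epsilon^\kappa+C\alpha^2\epsilon^{-2},
\]
and we choose $\epsilon=\alpha^{2/(2+\kappa)}$.

3. Take $\zeta\in C^\infty(\mathbb R^d)$ with $0\le\zeta\le1$, $\zeta=1$ on $A'$
and $\zeta=0$ on $\Omega\setminus A$. We have
$\abs{\nabla\zeta^4}+\abs{\Delta\zeta^4}\le C\zeta^2$ on $\Omega$. From
$-\Delta y=v$, $-\Delta e=y$ and $y,e\in H_0^1(\Omega)$ we get, using
\eqref{E:m1},
\begin{align*}
 (v,\zeta^4e)=-(y,\Delta(\zeta^4e))
 &=\norm{\zeta^2y}^2-(y,\,2\nabla\zeta^4\cdot\nabla e+e\Delta\zeta^4)\\
 &\ge\tfrac12\norm{\zeta^2y}^2-C\alpha^{4/3}.
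\end{align*}
On the other hand, \eqref{E:pw} implies
$ev+\frac12\abs{\popt_0}\abs v\le2M^2\alpha\,\chi_{\{\abs{\popt_0}\le2M\alpha\}}$.
We multiply by $\zeta^4$, integrate and apply Assumption~\ref{A:meas}. With
$\rho:=\min(1+\kappa,4/3)$, the result is
\[
 \norm y_{L^2(A')}^2+\int_{A'}\abs{\popt_0}\abs v\le C\alpha^\rho .
\]
This contains \eqref{E:m4}. It also gives
$\norm v_{L^1(A')}\le C\epsilon^\kappa+C\alpha^\rho/\epsilon$, and the choice
$\epsilon=\alpha^{\rho/(1+\kappa)}$ proves \eqref{E:m5}.
\end{proof}

\begin{table}[hbt]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c|c}
\hline
error $\le C\alpha^r$&range&here&\eqref{E:base}&with source condition\\
\hline
control, $L^1(A)$&$\kappa\le1$&$\frac{2\kappa}{2+\kappa}$
  &$\frac\kappa{1+\kappa}$&$\kappa$\\
control, $L^1(A)$&$\kappa\ge1$&$\frac{2\kappa}3$&$\frac\kappa2$&$\kappa$\\
control, $L^1(A')$&$\kappa\le\frac13$&$\kappa$&$\frac\kappa{1+\kappa}$&$\kappa$\\
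control, $L^1(A')$&$\frac13\le\kappa\le1$&$\frac{4\kappa}{3+3\kappa}$
  &$\frac\kappa{1+\kappa}$&$\kappa$\\
\hline
state, $L^2(A')$&$\kappa\le\frac13$&$\frac{1+\kappa}2$&$\frac12$
  &$\frac{1+\kappa}2$\\
state, $L^2(A')$&$\kappa\ge\frac13$&$\frac23$&$\frac12$
  &$\frac{1+\min(\kappa,1)}2$\\
\hline
adjoint, $L^\infty(\Omega)$&all&$\frac23$&$\frac12$
  &$\frac{1+\min(\kappa,1)}2$\\
\hline
\end{tabular}
\caption{Exponents $r$ of Theorem~\ref{T:main} (``here'') and of the earlier
bounds \eqref{E:base}, both without a source condition. The last column is
\cite[Theorem~11.4]{Dan18}, which needs one.}
\label{tab}
\end{table}

We add a few comments on the theorem.

For $\kappa\le1/3$, case 3 is a local version of \cite[Theorem~11.3]{Dan18}: the
rates are those of the global measure condition, whatever happens outside $A$.
For $\kappa<1/3$, the adjoint estimate \eqref{E:m1} is better than the known one
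even when the source condition holds.

The function $\popt_0$ is continuous, and Assumption~\ref{A:meas} holds with
$\kappa=1$ on every set $\{\abs{\popt_0}>\epsilon_0\}$, $\epsilon_0>0$. Hence, for
arbitrary data, the state converges with order $2/3$ in $L^2$ on every compact
subset of $\{\popt_0\ne0\}$. The order in \cite[Theorem~11.1]{Dan18} is $1/2$.

No exponent above $1/2$ in \eqref{E:m1} is possible for all the operators
admitted in \cite{Dan18}. To see this, let $Tu=\int_0^1x^Nu\,dx\in\mathbb R$,
$b=-a=1$ and $z=Ta$. Then $\uopt_0=a$, and the error of $T^*(T\uopt_\alpha-z)$ is
$\tau x^N$, where $\tau=\int_0^1x^N(1-\tau x^N/\alpha)_+\,dx$. For small $\alpha$
this gives $\tau=c_N\alpha^{(N+1)/(2N+1)}$, and $N$ is arbitrary.

The theorem gives no rate for the control on $\{\popt_0=0\}$. We make no claim
for $d\ge4$ or for the parabolic examples of \cite{Dan18}.

\section{Sharpness for bang-bang solutions}

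Let $\Omega=(0,1)^d$, $d\le3$, and write $x=(x_1,x')$. We take
\[
 b=-a=\psi,\qquad\psi(x'):=\prod_{i=2}^d\sin(\pi x_i),
\]
so that $\psi=1$ if $d=1$, and $M=1$.

\subsection{Limit problems with known solutions}

The function $\phi(x):=\sin(2\pi x)\sin^2(\pi x/2)$ is odd and $2$-periodic. It
is positive on $(0,\frac12)$ and negative on $(\frac12,1)$, with a triple zero
at $0$ and simple zeros at $\frac12$ and $1$. For $k\in\mathbb N$ put
\begin{equation}\label{E:data}
 \popt_0:=k^{-4}\phi(kx_1)\psi,\qquad
 \uopt_0:=-\sign(\phi(kx_1))\,\psi,\qquad
 z_k:=T\uopt_0+\Delta\popt_0 .
\end{equation}
By Lemma~\ref{L:opt}, $\uopt_0$ solves \eqref{P0} for $z=z_k$, and $\popt_0$ is
its adjoint state. The targets $z_k$ are bounded in $L^\infty(\Omega)$.

The regularized problems separate. Let $\beta:=(d-1)\pi^2/k^2$ and
$\varepsilon:=k^4\alpha$, and let $T_\beta$ be the inverse of
$L_\beta:=-\partial_x^2+\beta$ on $(0,1)$ with Dirichlet conditions. Let $\hat v$
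and $\hat e$ solve
\begin{equation}\label{E:1d}
 \hat e=T_\beta^2\hat v,\qquad
 \hat v=P_{[-1,1]}\big(-(\phi+\hat e)/\varepsilon\big)+\sign\phi .
\end{equation}
They exist, since \eqref{E:1d} is the optimality system of the regularized
problem with operator $T_\beta$, bounds $\pm1$, parameter $\varepsilon$ and
target $-T_\beta\sign\phi-L_\beta\phi$.

We extend functions on $(0,1)$ to odd $2$-periodic functions. Then
$T[f(kx_1)\psi]=k^{-2}(T_\beta f)(kx_1)\psi$, and
$P_{[-\psi,\psi]}(r\psi)=\psi P_{[-1,1]}(r)$. Lemma~\ref{L:opt} therefore shows
that
\begin{equation}\label{E:sep}
 \uopt_\alpha-\uopt_0=\hat v(kx_1)\psi,\qquad
 \popt_\alpha-\popt_0=k^{-4}\hat e(kx_1)\psi .
\end{equation}

\subsection{Displacement of a regular switching point}

The degenerate zero at $0$ moves the switching point at $\frac12$ by much more
than $\varepsilon$.

\begin{lemm}\label{L:shift}
There are $c_*,\varepsilon_0>0$ such that the following holds for all
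$\beta\in[0,2\pi^2]$ and $0<\varepsilon\le\varepsilon_0$. The solution of
\eqref{E:1d} satisfies
\[
 \abs{\hat e(\tfrac12)}\ge c_*\varepsilon^{2/3},\qquad
 \norm{T_\beta\hat v}_{L^2(3/8,\,5/8)}\ge c_*\varepsilon^{2/3},
\]
and $\abs{\hat v}\ge1$ on an interval of length $c_*\varepsilon^{2/3}$ with
endpoint $\frac12$.
\end{lemm}
\begin{proof}
All constants below are uniform in $\beta$, and $\varepsilon$ is small. Let
$\varrho(x):=x(1-x)$. The Green function of $L_\beta$ is comparable to
$\min(x,\xi)(1-\max(x,\xi))$, which lies between $\varrho(x)\varrho(\xi)$ and
$\min(\varrho(x),\varrho(\xi))$. So the kernel $\Gamma$ of $T_\beta^2$ satisfies
\begin{equation}\label{E:ker}
 c\,\varrho(x)\varrho(\xi)\le\Gamma(x,\xi)\le C\varrho(x)\varrho(\xi).
\end{equation}
As in Lemma~\ref{L:sign},
$\norm{T_\beta\hat v}_{L^2(0,1)}^2=\int_0^1\hat e\hat v\le2\varepsilon$. Hence
$\norm{\hat e}_{C^1[0,1]}\le C\sqrt\varepsilon$.

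Put $\hat p:=\phi+\hat e$ and $\mu:=\abs{\hat e(\frac12)}$. Fix a compact interval
$J\subset(\frac38,\frac58)$ centered at $\frac12$ on which $\phi'<0$. Then
$-C\le\hat p'\le-c$ on $J$, and $\hat p$ has exactly one zero in $J$. Let $S$ be
the interval between this zero and $\frac12$. Its length satisfies
$c\mu\le\abs S\le C\mu$. On $S$ the functions $\hat p$ and $\phi$ have opposite
signs, so $\abs{\hat v}\ge1$ there. On $J$, the function $\hat v$ vanishes
outside the $C\varepsilon$-neighborhood of $S$. To the right of $J$ we have
$\hat p\le-c(1-x)$, so there $\hat v$ vanishes unless $1-x\le C\varepsilon$.

Note that $\hat v\ge0$ on $(0,\frac12)$ and $\hat v\le0$ on $(\frac12,1)$. With
\[
 E_+:=\int_0^{1/2}\varrho\,\hat v,\qquad
 E_-:=\int_{1/2}^1\varrho\,\abs{\hat v},
\]
we have just shown that $E_-\le C(\mu+\varepsilon)$. By \eqref{E:ker},
$\mu\ge\hat e(\frac12)\ge cE_+-CE_-$. Therefore $E_+\le C(\mu+\varepsilon)$.

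Again by \eqref{E:ker}, $\hat p(x)\le C(x^3+E_+x)$ on $(0,\frac12)$. Thus
$\hat p\le\varepsilon/2$, and consequently $\hat v\ge\frac12$, on $(0,h)$ with
$h:=c\min(\varepsilon^{1/3},\varepsilon/E_+)$, where $\varepsilon/0:=\infty$.
This gives $E_+\ge ch^2$. For either value of the minimum we conclude that
$E_+\ge c\varepsilon^{2/3}$. Hence $\mu\ge c\varepsilon^{2/3}$ and
$\abs S\ge c\varepsilon^{2/3}$.

Finally, fix a smooth $\zeta$ with support in $J$, $0\le\zeta\le1$, and $\zeta=1$
near $\frac12$. Since $\abs S\le C\sqrt\varepsilon$, we have $\zeta=1$ on $S$. As
$\hat v$ has one sign on $S$,
\[
 \abs S-C\varepsilon\le\Big|\int_0^1\hat v\zeta\Big|
 =\Big|\int_0^1(T_\beta\hat v)\,L_\beta\zeta\Big|
 \le C\norm{T_\beta\hat v}_{L^2(J)} .\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{theo}\label{T:sharp}
Let $\Omega=(0,1)^d$, $d\le3$, and $b=-a=\psi$.
\begin{enumerate}
\item Let $z=z_1$ and let $\alpha$ be small. Then each of the two norms in
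\eqref{E:m1} is at least $c\alpha^{2/3}$, and the integral in \eqref{E:m2} is at
least $c\alpha^2$. Assumption~\ref{A:meas} holds with $\kappa=1$ on
$A=(\frac14,\frac34)^d$, and on $A'=(\frac38,\frac58)^d$ both errors in
\eqref{E:m4} and \eqref{E:m5} are at least $c\alpha^{2/3}$.
\item Let $z=z_1$ and $\kappa\ge1$. There is an open set $A$ satisfying
Assumption~\ref{A:meas} such that, for all small $\alpha$,
\[
 \norm{\uopt_\alpha-\uopt_0}_{L^1(A)}\ge c\alpha^{2\kappa/3}.
\]
\item Let $0<\kappa<1$ and $\alpha_k:=k^{-(4+2\kappa)/(1-\kappa)}$. For $z=z_k$
and large $k$, there are open sets $A_k$ satisfying Assumption~\ref{A:meas}
with $C_A$ independent of $k$, such that
\[
 \norm{\uopt_{\alpha_k}-\uopt_0}_{L^1(A_k)}\ge c\,\alpha_k^{2\kappa/(2+\kappa)}
\]
with $c$ independent of $k$.
\end{enumerate}
\end{theo}
\begin{proof}
We use \eqref{E:sep} and Lemma~\ref{L:shift} throughout. Note that
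$\psi\ge\frac12$ on $\Omega':=(\frac14,\frac34)^{d-1}$, and that $\abs{\phi(x)}$
is comparable to $\dist(x,\mathbb Z+\frac12)$ as long as this distance is at
most $\frac14$.

1. Here $k=1$ and $\varepsilon=\alpha$. The bounds for \eqref{E:m1} follow from
$\abs{\hat e(\frac12)}\le\norm{\hat e'}_{L^2(0,1)}$. The integral in \eqref{E:m2}
is at least $c\int_0^{c_*\alpha^{2/3}}r^2\,dr$. Since
$\yopt_\alpha-\yopt_0=(T_\beta\hat v)(x_1)\psi$, the remaining claims are
immediate.

2. Let $A:=I\times\Omega'$, where $I$ consists of all $x_1$ with
\[
 2^{-j}<\abs{x_1-\tfrac12}<2^{-j}+2^{-j\kappa}\quad\text{for some integer }j\ge3 .
\]
For $0<r\le\frac14$, both $I\cap(\frac12-r,\frac12)$ and
$I\cap(\frac12,\frac12+r)$ have measure comparable to $r^\kappa$. The upper bound
gives Assumption~\ref{A:meas}. The lower bound, with $r=c_*\alpha^{2/3}$, gives
the claim.

3. Put $r:=k^{-4\kappa/(1-\kappa)}=\alpha_k^{2\kappa/(2+\kappa)}$. Then
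$\varepsilon=k^4\alpha_k=r^{3/2}$ tends to zero. Let
\[
 A_k:=\{x\in\Omega\mid\dist(kx_1,\mathbb Z+\tfrac12)<c_*r,\ x'\in\Omega'\}.
\]
By \eqref{E:data}, for large $k$ and all $\epsilon>0$,
\[
 \meas\{x\in A_k\mid\abs{\popt_0(x)}\le\epsilon\}
 \le C\min(r,k^4\epsilon)\le Cr^{1-\kappa}(k^4\epsilon)^\kappa=C\epsilon^\kappa .
\]
The set $A_k$ has $k$ components. Each of them contains a slab of width
$c_*r/k$ on which $\abs{\uopt_{\alpha_k}-\uopt_0}\ge\frac12$. So the error in
$L^1(A_k)$ is at least $cr$.
\end{proof}

Thus the exponents in cases 1 and 2 of Theorem~\ref{T:main} are optimal in each
of the dimensions $d=1,2,3$. For $\kappa<1$, this refers to estimates whose
constant depends only on $\Omega$, $M$, $\kappa$, $C_A$ and a bound for $z$ in
$L^\infty(\Omega)$. For case 3 we have proved optimality only when $\kappa=1$.

\end{document}
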